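\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{fullpage}
\usepackage{times}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\avg}{avg}

\begin{document}
\title{Fashion Cycles That Are Optimal to Nearly Second Order\\ in the Decay Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the boredom model of Das Sarma, Gollapudi, Panigrahy and Zhang. A user consumes one of $n$ items per step, and the utility of an item is lowered by an exponentially fading memory of its past uses. For decay rate $r$ and boredom coefficients at most $\alpha$, they showed that a ``double-greedy'' rule comes within $O(\alpha r\log n)$ of the best long-run average utility.

We reduce the loss to $O(\alpha r^2\Lambda)$, where $\Lambda=1+\min\{\log n,\sqrt{\log(1/r)}\}$. Our algorithm is deterministic, runs in time polynomial in the input length and $1/r$, and lets each item have its own decay rate of at most $r$. Three further results show how much room is left. First, the worst-case loss of double-greedy is $\Theta(\alpha r)$, so a different algorithm is needed. Second, unless $\mathrm{P}=\mathrm{NP}$, no algorithm with such a running time achieves loss $\alpha r^{2+\epsilon}$ for a fixed $\epsilon>0$. Third, our guarantee holds even against the relaxation in which every item is evenly spaced on the real line, and against that benchmark it is tight up to a constant factor for all large $n$ and $1/r$.
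\end{abstract}

\section{Introduction}

A listener who plays her favorite song too often stops enjoying it, and enjoys it again after a break. To get the most out of a collection of songs she has to rotate among them. Das Sarma, Gollapudi, Panigrahy and Zhang~\cite{dgpz} used this effect to explain fashion cycles, and asked how to find the best rotation. They gave an NP-hardness result and a simple rule, double-greedy, whose average utility is within $O(\alpha r\log n)$ of the optimum. Here $n$ is the number of items, $\alpha$ bounds the boredom that an item can cause, and $r$ is the rate at which memory fades.

In this paper we ask how close to the optimum an efficient algorithm can get. A rotation involves two decisions.
\begin{enumerate}
\item {\bf Frequency:} How often should each item be used? If every item could be spaced evenly, this would be a concave maximization problem.
\item {\bf Timing:} When exactly should it be used? Evenly spaced uses of different items collide, so some uses have to move. We call their mean squared displacement, measured in periods of the item, its {\em jitter}.
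\end{enumerate}
We show that a unit of jitter costs only $O(\alpha r^2)$ in utility. The main work is to realize any prescribed frequencies with a small {\em sum} of jitters. Placing each use within one period of its ideal time bounds this sum by $O(n)$. We bound it by $O(\log n)$, and also by $O(\sqrt{\log Q})$ for a cycle of length $Q$.

\medskip
\noindent\textbf{Discussion of our results.}
The outcome is a deterministic algorithm with loss $O(\alpha r^2\Lambda)$, where
\[
\Lambda=1+\min\{\log n,\sqrt{\log(1/r)}\}.
\]
This gains at least a full factor of $r$ over~\cite{dgpz}, and it stays bounded as $n$ grows. It also covers item-dependent decay rates, which occur in the experiments of~\cite{dgpz} but not in their guarantee. The price is running time. Double-greedy makes $n$ comparisons per step, whereas we precompute a cycle in time polynomial in the input length and $1/r$.

For such running times the exponent $2$ is optimal unless $\mathrm{P}=\mathrm{NP}$. The factor $\Lambda$ is optimal in a more limited sense: for large $n$ and $1/r$, the worst-case gap between the optimum and the evenly spaced relaxation is $\Theta(\alpha r^2\Lambda)$. We do not know whether an algorithm based on a stronger benchmark can avoid this factor.

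\medskip
\noindent\textbf{Outline of the paper.}
Section~\ref{sec:contributions} gives the model and states the theorems. Section~\ref{sec:proofs} proves them, except for the hardness reduction, which is in the appendix. Section~\ref{sec:future} lists open questions.

\medskip
\noindent\textbf{Related work.}
The closest result is Theorem~2.3 of~\cite{dgpz}, described above; we know of no better additive guarantee for an efficient algorithm in this model. The evenly spaced upper bound and the idea of reducing from exact periodic scheduling also come from that paper. The same dynamics were later studied as {\em rebounding bandits} by Leqi, K{\i}l{\i}n\c{c}-Karzan, Lipton and Montgomery~\cite{leqi}. They prove that greedy is optimal for identical items. For a common decay rate, their $w$-step lookahead policy loses $O(\alpha/(rw))$ per step in our notation, but it solves an integer program over $w$ steps. Immorlica and Kleinberg~\cite{ik} give an approximation scheme for {\em recharging bandits}, where the reward is a concave function of the time since the last use. In the present model all earlier uses matter.

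Spreading symbols evenly with prescribed frequencies is an old problem; see Tijdeman~\cite{tijdeman}. Kubiak and Sethi~\cite{ks} showed that the total deviation from a level schedule can be minimized by solving an assignment problem, and our rounding step is of this kind. Randomly shifted arithmetic progressions are used in~\cite{ik} and by Kempe, Schulman and Tamuz~\cite{kst}, who match them to nearby time slots when all frequencies are small. We borrow both the random shifts and the matching. What we add is the construction of the fractional schedules that get rounded, and the matching lower bound.

Double-greedy is essentially the Frank--Wolfe method with a constant step. Our upper bound for it adapts the usual analysis of such methods~\cite{fg,neely}, and we include it for comparison.

\section{Contributions of This Study}
\label{sec:contributions}

\subsection{Modeling boredom}

Item $i\in\{1,\dots,n\}$ has a base utility $v_i$, a boredom coefficient $\alpha_i\ge0$ and a decay rate $r_i\in(0,1)$. For algorithmic statements these numbers are rational. Put $\alpha=\max_i\alpha_i$, $r=\max_i r_i$ and $\rho_i=-\ln(1-r_i)$. A {\em selection} picks one item $y(t)$ at each time $t=0,1,\dots$. Let $x_i(t)=1$ if $y(t)=i$, and $x_i(t)=0$ otherwise. Following the definition in~\cite[Section~2.1]{dgpz}, the memory and the utility of item $i$ are
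\[
M_i(t)=r_i\sum_{\tau<t}x_i(\tau)(1-r_i)^{t-\tau},\qquad u_i(t)=v_i-\alpha_iM_i(t).
\]
The {\em average utility} $\overline U$ of a selection is the lower limit of $\frac1T\sum_{t<T}u_{y(t)}(t)$ as $T\to\infty$. The optimum $U^\ast$ is the supremum, over all selections, of the corresponding upper limit. The {\em loss} is $U^\ast-\overline U$. A {\em cycle} of length $Q$ is a list of $Q$ choices that is repeated forever.

If item $i$ is used at real times exactly $1/f$ apart, it earns $g_i(f)$ per unit of time, where
\[
g_i(f)=v_if-\alpha_iB_i(f),\qquad B_i(f)=\frac{r_if}{e^{\rho_i/f}-1},\qquad B_i(0)=0.
\]
The {\em evenly spaced relaxation} is
\[
U^\circ=\max\Big\{\sum_i g_i(f_i):\ f_i\ge0,\ \sum_if_i=1\Big\}.
\]
We verify in Section~\ref{sec:jitter} that $U^\ast\le U^\circ$.

\subsection{Utility optimization beyond first order}

\subsubsection{Double-greedy algorithm}

Double-greedy picks an item that maximizes $w_i(t)=v_i-2\alpha_iM_i(t)$, with ties broken arbitrarily. The factor $\log n$ in its known guarantee can be removed, but the dependence on $r$ cannot be improved.

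\begin{theorem}\label{thm:dg}
If all items have decay rate $r$, double-greedy has loss at most $\alpha r$. Conversely, if $1/r$ is a sufficiently large odd integer and $2\le n\le 1/(3r)$, there is such an instance with $n$ items and $\alpha=1$ on which its loss is at least $nr^2/100$.
\end{theorem}

Taking $n=\lfloor1/(3r)\rfloor$ gives loss $\Omega(\alpha r)$.

\subsubsection{NP-hardness}

No efficient algorithm can go beyond second order.

\begin{theorem}\label{thm:hard}
Fix $\epsilon>0$ and $c\ge0$. Unless $\mathrm{P}=\mathrm{NP}$, no algorithm running in time polynomial in the input length and $1/r$ can approximate $U^\ast$ within $n^c\alpha r^{2+\epsilon}$, or write down a cycle with at most this loss. This holds even if all decay rates are equal and all $\alpha_i\in\{0,1\}$.
\end{theorem}

\subsubsection{Low-jitter algorithm}

Our main result reaches this limit up to the factor $\Lambda$. Throughout, the constants hidden in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

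\begin{theorem}\label{thm:main}
There is a deterministic algorithm that, for any instance, runs in time polynomial in the input length and $1/r$ and outputs a cycle of length $\lceil r^{-2}\rceil$ with
\[
\overline U\ \ge\ U^\circ-O(\alpha r^2\Lambda)\ \ge\ U^\ast-O(\alpha r^2\Lambda),
\qquad \Lambda=1+\min\{\log n,\sqrt{\log(1/r)}\}.
\]
\end{theorem}

The theorem rests on a combinatorial statement. Suppose that a cycle of length $Q$ uses item $i$ exactly $a_i\ge1$ times, and let $f_i=a_i/Q$. Extend the cycle in both directions and list the uses of $i$ in increasing order as $T_{i,m}$, $m\in\Z$, so that $T_{i,m+a_i}=T_{i,m}+Q$. The {\em jitter} of $i$ is
\[
J_i=\min_{\theta\in\R}\ \frac1{a_i}\sum_{m=1}^{a_i}(f_iT_{i,m}+\theta-m)^2 .
\]
It vanishes exactly when the uses are evenly spaced.

\begin{theorem}\label{thm:seq}
Given positive integers $a_1,\dots,a_n$ with sum $Q\ge2$, one can find deterministically, in time polynomial in $Q$, a cycle that uses each item $i$ exactly $a_i$ times and satisfies
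\[
\sum_iJ_i=O\big(1+\min\{\log n,\sqrt{\log Q}\}\big).
\]
\end{theorem}

\subsection{The cost of discrete time}

Both terms in $\Lambda$, including the square root, are needed in the first inequality of Theorem~\ref{thm:main}, regardless of running time.

\begin{theorem}\label{thm:gap}
For all sufficiently large $n$ and $1/r$, there is an instance with at most $n$ items, all with decay rate $r$ and $\alpha_i=1$, such that $U^\circ-U^\ast=\Omega(r^2\Lambda)$.
\end{theorem}

\section{Technical details}
\label{sec:proofs}

We extend every cycle to negative times, so that its memories are periodic. This changes $M_i(t)$ by at most $(1-r_i)^t$ for $t\ge0$, and so does not affect the average utility. We write $\avg$ for the average over a period, and $[y]=\lfloor y+1/2\rfloor$.

\begin{lemma}\label{lem:cycles}
$U^\ast$ is the supremum of the average utilities of cycles.
\end{lemma}
\begin{proof}
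Turn the first $T$ choices of any selection into a cycle. The total utility in $[0,T)$ falls by at most $\alpha\sum_{t\ge0}(1-\min_ir_i)^t=\alpha/\min_ir_i$. Divide by $T$ and let $T\to\infty$.
\end{proof}

When all decay rates equal $r$, we write $\rho=-\ln(1-r)$ and $\mu_i(t)=M_i(t)/(1-r)$. Then $\mu_i(t+1)=(1-r)\mu_i(t)+rx_i(t)$, so $\avg\mu_i=\avg x_i$ on a cycle. Squaring the recurrence gives
\begin{equation}\label{eq:square}
x_i(t)M_i(t)=\Big(1-\frac r2\Big)\mu_i(t)^2-\frac r2x_i(t)+\frac{\mu_i(t+1)^2-\mu_i(t)^2}{2r}.
\end{equation}

\subsection{Double-greedy is accurate to first order}

\begin{proof}(\textbf{Theorem~\ref{thm:dg}})
Let the probability vector $f$ maximize $\sum_i(v_if_i-(1-r/2)\alpha_if_i^2)$, and let $F$ be the maximum. By (\ref{eq:square}) and $\avg\mu_i^2\ge(\avg x_i)^2$, every cycle has average utility at most $F+\alpha r/2$. Hence $U^\ast\le F+\alpha r/2$. Under double-greedy we have $w_{y(t)}(t)\ge\sum_if_iw_i(t)$, so
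\[
u_{y(t)}(t)\ge\sum_i\big(v_if_i-2(1-r)\alpha_if_i\mu_i(t)+\alpha_ix_i(t)M_i(t)\big).
\]
Substitute (\ref{eq:square}) and use $(1-r/2)\mu_i^2-2(1-r)f_i\mu_i\ge-(1-r/2)f_i^2$. The last term of (\ref{eq:square}) telescopes, and we get $\overline U\ge F-\alpha r/2\ge U^\ast-\alpha r$.

For the converse, take $N=n-1$ items with $v_i=r$ and $\alpha_i=1$, and one {\em neutral} item whose base utility and boredom coefficient are $0$. For small $r$ we have $N\le1/(2\rho)$. Since $1/r$ is odd, $M_i/r$ is a fraction with odd denominator. So $w_i\ne0$ for the $N$ items, and $w_i>0$ exactly when $M_i<r/2$.

Consider the pattern in which a single item is used whenever its memory is below $r/2$. Its uses are more than $N$ apart, because the memory is at least $re^{-\rho N}>r/2$ during the $N$ steps after a use. Double-greedy first uses the $N$ items once each. By induction on time, they then follow $N$ consecutive shifts of this pattern, which never collide, and the neutral item fills the other steps.

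At every use of an item after its first, $(1-r)r/2<M_i<r/2$. So the use earns $r(1/2+O(r))$, and the time $p$ to the next use satisfies $(1-r)^p=1/3+O(r)$. Thus $\overline U=Nr^2(\frac1{2\ln3}+O(r))$. If instead each of the $N$ items is used with period $\lceil(\ln4)/\rho\rceil\ge N$, its memory at a use is at most $r/3$. Thus $U^\ast\ge Nr^2(\frac2{3\ln4}-O(r))$. The two constants differ by more than $0.025$, and $N\ge n/2$.
\end{proof}

\subsection{From jitter to utility}
\label{sec:jitter}

We derive Theorem~\ref{thm:main} from Theorem~\ref{thm:seq} and two lemmas.

\begin{lemma}\label{lem:jitter}
If a cycle uses item $i$ with frequency $f_i>0$, then
$0\le\avg(x_iM_i)-B_i(f_i)\le4r_i\rho_iJ_i$.
\end{lemma}
\begin{proof}
Drop the index $i$. Let $\sigma=\rho/f$, and let $z_m=fT_m+\theta-m$ for the minimizing $\theta$. For $j\ge1$ put $d_{m,j}=z_m-z_{m-j}$. Then $j+d_{m,j}=f(T_m-T_{m-j})>0$. Since $z_m$ is periodic, $\avg_md_{m,j}=0$ and $\avg_md_{m,j}^2\le4J$. By definition,
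\[
\avg(xM)=rf\sum_{j\ge1}\avg_m e^{-\sigma(j+d_{m,j})},\qquad B(f)=rf\sum_{j\ge1}e^{-\sigma j}.
\]
For $d\ge-j$ and $0\le s\le1$ we have $j+sd\ge(1-s)j$. Taylor's formula therefore gives
\[
0\le e^{-\sigma(j+d)}-e^{-\sigma j}(1-\sigma d)=\sigma^2d^2\int_0^1(1-s)e^{-\sigma(j+sd)}\,ds\le\sigma^2d^2\int_0^1se^{-\sigma js}\,ds.
\]
Average over $m$, which removes the linear term, and sum over $j$. We obtain
\[
0\le\avg(xM)-B(f)\le4Jrf\sigma^2\int_0^1\frac{s\,ds}{e^{\sigma s}-1}\le4Jrf\sigma=4r\rho J.\qedhere
\]
\end{proof}

The left inequality and Lemma~\ref{lem:cycles} show that $U^\ast\le U^\circ$.

\begin{lemma}\label{lem:grid}
In time polynomial in the input length and $Q$, one can find integers $a_i\ge0$ with sum $Q$ such that $\sum_ig_i(a_i/Q)\ge U^\circ-3\alpha/Q$.
\end{lemma}
\begin{proof}
With $s=\rho_i/(2f)$, differentiation gives
\[
B_i''(f)=\frac{2r_i}{\rho_i}\cdot\frac{s^3\cosh s}{\sinh^3s}\in[0,2].
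\]
Here we used $r_i\le\rho_i$ and Lazarevi\'c's inequality $s^3\cosh s\le\sinh^3s$, which follows by comparing Taylor coefficients after writing $4\sinh^3s=\sinh3s-3\sinh s$. So $-2\alpha\le g_i''\le0$. Let $f$ attain $U^\circ$, and let $A_i$ count the occurrences of $i$ in $Q$ independent samples from $f$. Jensen's inequality for $g_i(z)+\alpha z^2$ gives
\[
\E g_i(A_i/Q)\ge g_i(f_i)-\alpha\Var(A_i/Q)\ge g_i(f_i)-\alpha f_i/Q.
\]
Hence some integer vector with sum $Q$ has value at least $U^\circ-\alpha/Q$.

That value is a sum of $Q$ of the increments $g_i(j/Q)-g_i((j-1)/Q)$, where $1\le i\le n$ and $1\le j\le Q$. Compute all the increments to within $\alpha/Q^2$ and choose the $Q$ largest estimates. The true sum of the chosen increments is at least $U^\circ-3\alpha/Q$. Let $a_i$ be the number chosen for item $i$. By concavity, $g_i(a_i/Q)$ is at least their sum.
\end{proof}

\begin{proof}(\textbf{Theorem~\ref{thm:main}})
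If $r>1/2$, always pick an item of largest base utility. This gives $\overline U\ge U^\circ-\alpha\ge U^\circ-4\alpha r^2$. Otherwise $r_i\rho_i\le2r^2$ for all $i$. Apply Lemma~\ref{lem:grid} with $Q=\lceil r^{-2}\rceil$, discard the items with $a_i=0$, and apply Theorem~\ref{thm:seq}. By Lemma~\ref{lem:jitter},
\[
\overline U\ge\sum_ig_i(a_i/Q)-8\alpha r^2\sum_iJ_i\ge U^\circ-\alpha r^2\Big(3+8\sum_iJ_i\Big)=U^\circ-O(\alpha r^2\Lambda).\qedhere
\]
\end{proof}

\subsection{Cycles with small total jitter}

Fix $a_1,\dots,a_n$ and $Q$ as in Theorem~\ref{thm:seq}, and let $f_i=a_i/Q$. In this subsection, ``efficiently'' means deterministically in time polynomial in $Q$. Derivatives of piecewise linear functions are right derivatives.

We first allow several items to be consumed at once. A {\em flow} for a set $S$ of items gives each $i\in S$ an offset $\theta_i$ and a continuous, nondecreasing, piecewise linear function $Y_i:\R\to\R$ such that
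\[
Y_i(t+Q)=Y_i(t)+a_i,\qquad \sum_{i\in S}(Y_i(t)-f_it)\ \text{ is constant}.
\]
The $m$th use of $i$ takes place while $Y_i$ rises from $m-1/2$ to $m+1/2$. The {\em cost} of the flow is $\sum_{i\in S}Z_i$, where
\[
Z_i=\frac1{a_i}\int_0^Q\big(f_it+\theta_i-[Y_i(t)]\big)^2\,Y_i'(t)\,dt .
\]
Flows for disjoint sets together form a flow for the union, and their costs add.

\begin{lemma}\label{lem:round}
From an efficiently computed flow of cost $Z$ for all the items, one can efficiently compute a cycle that uses each item $i$ exactly $a_i$ times and has $\sum_iJ_i\le2Z+1/2$.
\end{lemma}
\begin{proof}
Join the use $(i,m)$ to the slot $t\in\Z$ if the intervals $[m-\frac12,m+\frac12]$ and $[Y_i(t-\frac12),Y_i(t+\frac12)]$ overlap in positive length. Give the edge this length as its weight, and give it the price $(f_it+\theta_i-m)^2/a_i$. The weights sum to $1$ at each use. They also sum to $1$ at each slot, because $\sum_iY_i(t)-t$ is constant.

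Weights and prices are invariant under the shift $(i,m)\mapsto(i,m+a_i)$, $t\mapsto t+Q$. The quotient is a bipartite multigraph with $Q$ vertices on each side. Its weights form a fractional perfect matching of price
\[
\sum_i\frac1{a_i}\int_0^Q\big(f_i[s]+\theta_i-[Y_i(s)]\big)^2Y_i'(s)\,ds\le\sum_i\Big(2Z_i+\frac{f_i^2}2\Big)\le2Z+\frac12 .
\]
The bipartite perfect matching polytope is integral, so a cheapest perfect matching has at most this price. Compute one, lift it periodically, and let $T_{i,m}$ be the slot of $(i,m)$. Since $Y_i$ is nondecreasing, no neighbor of $(i,m+1)$ precedes a neighbor of $(i,m)$. Thus $T_{i,m}<T_{i,m+1}$, and the price of the matching bounds $\sum_iJ_i$.
\end{proof}

Our flows are built from staircases. For an integer $k\ge1$, let $\phi_k$ be the continuous function that equals $m+k(y-m)$ when $|y-m|\le1/(2k)$ for an integer $m$, and is constant between these {\em ramps}. Thus $\phi_k(y+1)=\phi_k(y)+1$, and $\phi_1$ is the identity. Let $\Theta_k=\{0,1/k,\dots,(k-1)/k\}$. For every $y$, and for $\theta$ uniform in $\Theta_k$,
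\begin{equation}\label{eq:stair}
|y-\phi_k(y)|\le\frac{k-1}{2k},\qquad \E\,\phi_k'(y+\theta)=1,\qquad \E\big(y+\theta-\phi_k(y+\theta)\big)=0.
\end{equation}
The first bound is attained at the ends of the ramps. The second statement holds because $\phi_k'(y+\theta)$ equals $k$ for exactly one $\theta$ and is $0$ for the others. It shows that the last expectation does not depend on $y$. That constant is $0$ because $y-\phi_k(y)$ is odd and periodic.

Suppose that $Y=\phi_k(y)$, where $y(t)=ft+\theta+C(t)$ is nondecreasing. Wherever $Y'>0$, the point $y$ lies on the ramp around $[Y]$, and so
\begin{equation}\label{eq:ramp}
\big(ft+\theta-[Y(t)]\big)^2\le2C(t)^2+\frac1{2k^2}.
\end{equation}

The first construction handles the items from the rarest to the most frequent. Each item passes its rounding error in equal shares to the items that remain. The slope of its ramps is chosen so that none of them is forced to move backwards.

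\begin{lemma}\label{lem:harmonic}
For any set of $N$ items one can efficiently compute a flow of cost at most $\frac12\sum_{k=1}^N1/k$.
\end{lemma}
\begin{proof}
Number the items so that $f_1\ge\dots\ge f_N$. Put $C_N=0$. For $k=N,\dots,1$, with an offset $\theta_k\in\Theta_k$ chosen below, define
\[
y_k(t)=f_kt+\theta_k+C_k(t),\qquad Y_k=\phi_k(y_k),\qquad C_{k-1}=C_k+\frac{y_k-Y_k}{k-1}\quad(k\ge2).
\]
Put $C_0=0$. By induction, $C_k$ is continuous, piecewise linear and $Q$-periodic, and $Y_k(t+Q)=Y_k(t)+a_k$.

\medskip\noindent\textbf{Claim 1.} {\em Every choice of offsets gives a flow.}

We show by downward induction that $C_k'\ge-f_k$, so that $y_k$ and $Y_k$ are nondecreasing. This is clear for $k=N$. If it holds for some $k\ge2$, then $\phi_k'\le k$ gives
\[
C_{k-1}'=C_k'+y_k'\,\frac{1-\phi_k'(y_k)}{k-1}\ge C_k'-y_k'=-f_k\ge-f_{k-1}.
\]
Moreover, $Y_k-f_kt-\theta_k=kC_k-(k-1)C_{k-1}$ for every $k\ge1$. These terms sum to $NC_N=0$.

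\medskip\noindent\textbf{Claim 2.} {\em Let $V_k=\frac1Q\int_0^QC_k^2\,dt$. Given $\theta_N,\dots,\theta_{k+1}$, some $\theta_k\in\Theta_k$ satisfies}
\[
Z_k+2(k-1)V_{k-1}\le2kV_k+\frac1{2k}.
\]

Choose $\theta_k$ uniformly; the function $C_k$ is already fixed. By (\ref{eq:stair}), $\E Y_k'=f_k+C_k'$. By (\ref{eq:ramp}),
\[
\E Z_k\le\frac1{a_k}\int_0^Q\Big(2C_k^2+\frac1{2k^2}\Big)(f_k+C_k')\,dt=2V_k+\frac1{2k^2},
\]
since $C_k'$ and $C_k^2C_k'$ integrate to zero over a period. For $k\ge2$ and each $t$, (\ref{eq:stair}) shows that $C_{k-1}(t)-C_k(t)$ has mean zero and absolute value at most $1/(2k)$. Hence $\E V_{k-1}\le V_k+1/(4k^2)$. Adding the two estimates shows that the claimed inequality holds in expectation.

\medskip
At each stage, try all $k$ offsets and keep one that satisfies Claim~2. Since $V_N=0$, summing over $k$ gives $\sum_kZ_k\le\sum_k1/(2k)$.

As $y_k$ is monotone, stage $k$ creates at most $2a_k$ new breakpoints per period, so there are at most $2Q$ in all. On each piece, $C_{k-1}$ equals either $m-f_kt-\theta_k$ or $(kC_k+f_kt+\theta_k-m-\frac12)/(k-1)$ for an integer $m$. So all coefficients have polynomially many bits, and the integrals can be computed exactly.
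\end{proof}

The logarithm disappears if there are many items with comparable frequencies. Here all items receive one common correction, which makes the total come out right. This is a smoothed form of the largest remainder method of apportionment. That method is not monotone in general, but suitable offsets make our version monotone.

\begin{lemma}\label{lem:band}
Let $R\ge1$ be an integer, and let $N_0=(16R^2\ln(64Q^4))^2$. For any set of $N\ge N_0$ items whose largest and smallest frequencies satisfy $f_{\max}\le Rf_{\min}$, one can efficiently compute a flow of cost at most $30$.
\end{lemma}
\begin{proof}
Let $k=\lfloor\sqrt N\rfloor$ and $\phi=\phi_k$. All sums are over the given set. For offsets $\theta_i\in\Theta_k$, put
\[
G(t,c)=\sum_i\big(\phi(f_it+\theta_i+c)-f_it-\theta_i\big).
\]

\noindent\textbf{Claim.} {\em One can efficiently find offsets such that $\frac1Q\int_0^QG(t,0)^2dt\le N$ and, for all $(t,c)$,}
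\begin{equation}\label{eq:conc}
\Big|\sum_i\big(\phi'(f_it+\theta_i+c)-1\big)\Big|\le\frac N2,\qquad
\Big|\sum_if_i\big(\phi'(f_it+\theta_i+c)-1\big)\Big|\le\frac{Nf_{\min}}2 .
\end{equation}

Cut the $(t,c)$-plane along the lines on which some $f_it+c$ is an odd multiple of $1/(2k)$. For any offsets, each $\phi'(f_it+\theta_i+c)$ is constant on each open cell. By periodicity and right continuity in $c$, it suffices to ensure (\ref{eq:conc}) on the open cells that meet $[0,Q]\times[0,1]$. At most $\sum_ik(a_i+1)\le2Q^2$ lines meet this rectangle, so there are at most $4Q^4$ such cells.

Choose the offsets independently and uniformly. On a fixed cell, the numbers $\xi_i=\phi'(f_it+\theta_i+c)/k$ are independent Bernoulli variables with mean $1/k$. Consider the four sums $X=\pm\sum_i\omega_i(\xi_i-1/k)$, where either all $\omega_i=1$ or all $\omega_i=f_i/f_{\max}$. Put $\nu=N/k\ge\sqrt N$ and $\lambda=1/(4R)$. If all four sums are at most $\nu/(2R)$, then (\ref{eq:conc}) holds on the cell. From $e^z\le1+z+z^2$ for $|z|\le1$ we get $\E e^{\lambda X}\le e^{\lambda^2\nu}$, and hence
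\[
\E e^{\lambda(X-\nu/(2R))}\le e^{-\nu/(16R^2)}\le\frac1{64Q^4}.
\]
Also $\E G(t,0)^2\le N/4$, by (\ref{eq:stair}) and independence. Summing over the at most $16Q^4$ variables $X$, we see that
\[
\Psi=\frac1{NQ}\int_0^QG(t,0)^2dt+\sum_Xe^{\lambda(X-\nu/(2R))}
\]
has expectation at most $1/2$. Any offsets with $\Psi<1$ satisfy the claim.

We find them by the method of conditional expectations with a pessimistic estimator~\cite{raghavan}. Each exponential term factors over the items, and the integral expands into terms that involve at most two items. So every conditional expectation of $\Psi$ can be computed efficiently to within $1/(10N)$. Fixing the $N$ offsets in turn gives $\Psi\le1/2+1/5<1$. This proves the claim.

\medskip
The function $G$ is continuous, and affine on each cell. By (\ref{eq:conc}), its slope in $c$ is at least $N/2$, and it is $(Nf_{\min}/2)$-Lipschitz in $t$. So the equation $G(t,C(t))=0$ defines a unique function $C$, and
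\[
|C(t)-C(t')|\le f_{\min}|t-t'|,\qquad |C(t)|\le2|G(t,0)|/N\le1.
\]
This function is $Q$-periodic and piecewise linear, and it can be computed cell by cell. By the claim, $\frac1Q\int_0^QC^2dt\le4/N$.

Put $y_i=f_it+\theta_i+C(t)$ and $Y_i=\phi(y_i)$. Then $0\le y_i'\le2f_i$ and $\sum_i(Y_i-f_it)=\sum_i\theta_i$, so this is a flow. By (\ref{eq:conc}), $\sum_iY_i'/f_i\le2\sum_i\phi'(y_i)\le3N$. Finally, (\ref{eq:ramp}) and $k^2\ge N/4$ give
\[
\sum_iZ_i\le\frac1Q\int_0^Q\Big(2C^2+\frac1{2k^2}\Big)\sum_i\frac{Y_i'}{f_i}\,dt\le3N\Big(\frac8N+\frac2N\Big)=30.\qedhere
\]
\end{proof}

\begin{proof}(\textbf{Theorem~\ref{thm:seq}})
Lemma~\ref{lem:harmonic}, applied to all the items, gives a flow of cost $O(1+\log n)$. For a second flow, let $b=\lceil\sqrt{\log_2Q}\,\rceil$ and $R=2^b$. Split the items into the $b+1$ bands $R^j\le a_i<R^{j+1}$, $0\le j\le b$. Apply Lemma~\ref{lem:band} to each band that has at least $N_0$ items. The other bands contain at most $(b+1)N_0$ items in total, and we apply Lemma~\ref{lem:harmonic} once to their union. Since $\log N_0=O(b)$, the total cost is at most
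\[
30(b+1)+\tfrac12\big(1+\ln((b+1)N_0)\big)=O(b).
\]
Round the cheaper of the two flows by Lemma~\ref{lem:round}.
\end{proof}

\subsection{NP-hardness of higher accuracy}
\label{sec:target}

Theorems~\ref{thm:hard} and~\ref{thm:gap} use the same family of instances. Given numbers $f_i\in(0,1]$, the {\em instance with targets $f_i$} has common decay rate $r$ and
\[
\alpha_i=1,\qquad v_i=(2-r)f_i-r/2 .
\]
We may add a neutral item, which has no target and is left out of all sums. For a cycle, whose frequencies need not equal the targets, define the discrepancy $d_i$ by $d_i(0)=0$ and $d_i(t+1)=d_i(t)+x_i(t)-f_i$. Let $\Var_{t,W}(d_i)$ be the variance of $d_i$ at a uniformly random point of $\{t,\dots,t+W-1\}$.

\begin{lemma}\label{lem:window}
For a cycle in this instance, let $D_i=(\mu_i-f_i)/r$ and $E_i=\avg D_i^2$.
\begin{enumerate}
\item[(a)] The average utility is $(1-r/2)\sum_i(f_i^2-r^2E_i)$.
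\item[(b)] For every integer $W\ge1$, we have $(1+rW)^2E_i\ge\avg_t\Var_{t,W}(d_i)$.
\item[(c)] If $x_i$ has period $W<1/r$ and mean $f_i$, then $(1-rW)^2E_i\le\Var_{0,W}(d_i)$.
\end{enumerate}
\end{lemma}
\begin{proof}
By (\ref{eq:square}), item $i$ earns $(1-r/2)\avg(2f_i\mu_i-\mu_i^2)$ per step, which gives (a). Next, $D_i(t+1)-D_i(t)=x_i(t)-f_i-rD_i(t)$. Hence for $0\le j<W$,
\[
d_i(t+j)=D_i(t+j)+\big(d_i(t)-D_i(t)\big)+r\sum_{l=0}^{j-1}D_i(t+l).
\]
Let $q_t$ be the root mean square of $D_i$ on the window. The last term is at most $rWq_t$ in absolute value. So the standard deviations of $d_i$ and $D_i$ on the window differ by at most $rWq_t$. Thus $\Var_{t,W}(d_i)\le(1+rW)^2q_t^2$, and averaging over $t$ gives (b). In case (c), $D_i$ has period $W$ and mean zero, so its standard deviation on the window is $q_0=\sqrt{E_i}$.
\end{proof}

The appendix proves Theorem~\ref{thm:hard} by applying this lemma to targets of the form $1/p_i$.

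\subsection{Optimality against the relaxation}

An integer count that tracks a line has an error of variance about $1/12$ at best. We construct targets for which the variances must exceed this level by a constant, in total, at each of $L$ well separated time scales.

Let $L\ge1$, $K=2^{2L+3}$ and $W=K^{2L+2}$. For $1\le l\le L$, {\em level} $l$ consists of $2^l$ items with targets $a/K^l$, one for each integer $2^l\le a<2^{l+1}$. These targets are distinct, decrease from one level to the next, and have sum at most $2\sum_l(4/K)^l<1$. One more item, item $0$, gets the target that brings the sum to $1$. There is no neutral item. In all there are $N=2^{L+1}-1$ items, and every $f_iW$ is an integer.

\begin{lemma}\label{lem:scales}
For every cycle on these items and every $t$,
\[
\sum_i\Var_{t,W}(d_i)\ge\frac N{12}+\frac L{2500}-1 .
\]
\end{lemma}
\begin{proof}
By shifting the cycle we may take $t=0$. We may also assume that the left side is at most $N$, as otherwise there is nothing to prove. In this proof, $\langle\cdot\rangle$ denotes the average over real $s\in[0,W)$. Let $\bar d_i$ be the mean of $d_i$ on the window, and put
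\[
e_i(s)=\bar d_i-d_i(\lfloor s\rfloor)+f_i\big(s-\lfloor s\rfloor-\tfrac12\big),\qquad \xi_i(s)=f_is+\bar d_i-f_i/2 .
\]
Then $\xi_i(s)-e_i(s)$ is the number of uses of $i$ in $[0,\lfloor s\rfloor)$, which is an integer. Using $\sum_id_i=0$ and our assumption, we also have
\begin{equation}\label{eq:e}
\langle e_i^2\rangle=\Var_{0,W}(d_i)+\frac{f_i^2}{12},\qquad \Big|\sum_ie_i\Big|\le\frac12,\qquad \sup|e_i|\le2\sqrt{NW}.
\end{equation}
Let $\lambda=1/400$, and define the test functions
\[
h_l(s)=\lambda\sum_{j=l}^L2^{-j}\sum_{i\in\text{level }j}\sin(2\pi\xi_i(s)).
\]
Sines of distinct frequencies are orthogonal on $[0,W)$, so $\langle h_l^2\rangle\le\lambda^22^{-l}$.

\medskip\noindent\textbf{Claim 1.} {\em If $i$ is in level $l$, then $\langle e_i^2+2h_le_i\rangle\ge1/12+2^{-l}/2500$.}

Write $h=h_l$ and $z=\xi_i-[\xi_i]$. Let $\kappa(y)=y^2-(y-[y])^2$. This function is even, nonnegative, and nondecreasing in $|y|$. Since $e_i-z$ is an integer, $(e_i+h)^2\ge(z+h)^2-\kappa(z+h)$. That is,
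\[
e_i^2+2he_i\ge z^2+2hz-\kappa(z+h).
\]
We have $\langle z^2\rangle=1/12$. The Fourier series of $z$ is $\sum_{j\ge1}(-1)^{j+1}\sin(2\pi j\xi_i)/(\pi j)$. All frequencies in $h$ are below $2f_i$, and only item $i$ has frequency $f_i$. Therefore $2\langle hz\rangle=\lambda2^{-l}/\pi$, and also $\langle (h')^2\rangle\le(4\pi f_i)^2\langle h^2\rangle$.

To bound the last term, cut $[0,W)$ into $f_iW$ intervals $I$ of length $1/f_i$, and let $\eta_I=\sup_I|h|$. On each $I$, the function $z$ is uniformly distributed in $[-\frac12,\frac12)$. So the mean of $\kappa(z+h)$ on $I$ is at most
\[
2\int_0^{1/2}\kappa(y+\eta_I)\,dy\le2\int_{-1/2}^{1/2}\kappa(y+\eta_I)\,dy=2\eta_I^2 .
\]
As in Gallagher's proof of the large sieve~\cite{gallagher}, we bound the maximum of $h^2$ by its mean plus its variation: $\eta_I^2\le f_i\int_Ih^2+2\int_I|hh'|$. Averaging over $I$ and applying Cauchy--Schwarz gives
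\[
\langle\kappa(z+h)\rangle\le2(1+8\pi)\langle h^2\rangle\le53\lambda^22^{-l}.
\]
The claim follows because $\lambda/\pi-53\lambda^2>1/2500$.

\medskip\noindent\textbf{Claim 2.} {\em If $i$ is in level $l$, then $|\langle(h_1-h_l)e_i\rangle|\le2\lambda/N$.}

The function $h_1-h_l$ has an antiderivative bounded by $\lambda\sum_{j<l}K^j/(2\pi2^j)\le\lambda K^{l-1}$. The function $e_i$ rises by $f_iW$ in total and otherwise only jumps down. So its total variation is at most $2f_iW+2\sup|e_i|$. Integration by parts and (\ref{eq:e}) give
\[
|\langle(h_1-h_l)e_i\rangle|\le\lambda K^{l-1}\Big(2f_i+8\sqrt{N/W}\Big)\le\lambda\Big(\frac{2^{L+2}}K+\frac{8\sqrt N}{K^2}\Big)\le\frac{2\lambda}N .
\]

\medskip
For item $0$ we use $\langle e_0^2+2h_1e_0\rangle\ge-\langle h_1^2\rangle\ge-\lambda^2$. By (\ref{eq:e}), $2|\langle h_1\sum_ie_i\rangle|\le\lambda$. Combining these with the two claims,
\[
\sum_i\langle e_i^2\rangle=\sum_i\langle e_i^2+2h_1e_i\rangle-2\Big\langle h_1\sum_ie_i\Big\rangle\ge\frac{N-1}{12}+\frac L{2500}-5\lambda-\lambda^2 .
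\]
Subtracting $\sum_if_i^2/12\le1/12$ proves the lemma.
\end{proof}

\begin{proof}(\textbf{Theorem~\ref{thm:gap}})
Take the largest $L$ with $2^{L+1}\le n$ and $2^{(L+1)(4L+7)}\le1/r$. Then $L=\Omega(\Lambda)$ and $rNW\le1$. Consider the instance with the targets above, and let $V=N/12+L/2500-1$. For large $L$ we have $0\le V\le N$. Since $(1-r/2)/(1+rW)^2\ge1-3rW$, Lemmas~\ref{lem:cycles}, \ref{lem:window} and~\ref{lem:scales} give
\[
U^\ast\le(1-r/2)\sum_if_i^2-r^2(V-3).
\]
In the other direction, the standard inequalities $1/(e^\sigma-1)\le1/\sigma-1/2+\sigma/12$ for $\sigma>0$ and $r/\rho\le1-r/2$ give $g_i(f_i)\ge(1-r/2)f_i^2-r\rho/12$. As $\rho\le r+r^2$ and $rN\le1$,
\[
U^\circ\ge(1-r/2)\sum_if_i^2-r^2(N/12+1).
\]
Hence $U^\circ-U^\ast\ge r^2(L/2500-5)$. This is $\Omega(r^2\Lambda)$ once $n$ and $1/r$ are large enough.
\end{proof}

\section{Future Work}
\label{sec:future}

Theorems~\ref{thm:hard} and~\ref{thm:main} leave open whether loss $O(\alpha r^2)$ can be achieved efficiently. By Theorem~\ref{thm:gap}, a proof would need a better upper bound on $U^\ast$ than $U^\circ$. We have made no attempt to optimize constants, and those in Theorem~\ref{thm:gap} are far from practical. It would also be useful to have a rule as simple as double-greedy with a nearly second-order guarantee.

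\appendix
\section{NP-hardness of higher accuracy}

{\bf Restatement of Theorem~\ref{thm:hard}:}
Fix $\epsilon>0$ and $c\ge0$. Unless $\mathrm{P}=\mathrm{NP}$, additive error $n^c\alpha r^{2+\epsilon}$ cannot be achieved in time polynomial in the input length and $1/r$, either by an estimate of $U^\ast$ or by an explicit cycle. This holds even for equal decay rates and $\alpha_i\in\{0,1\}$.

\begin{proof}
The average utility of an explicit cycle can be computed exactly in time polynomial in its length and the input length. So it suffices to treat estimates of $U^\ast$. We start from the problem used in~\cite{dgpz}, but we need its unary version.

\medskip\noindent\textbf{Exact periodic scheduling.}
Given positive integers $p_1,\dots,p_N$ in unary, decide whether there are pairwise disjoint residue classes $c_i+p_i\Z$, $1\le i\le N$.

\medskip
This problem is NP-complete~\cite[Theorem~1]{mok}, even when $\sum_i1/p_i=1$~\cite[Theorem~1.1 and Lemma~2.2]{kls}. Let $P=\max\{2,p_1,\dots,p_N\}$, fix an integer $K\ge(c+2)/\epsilon$, and put $r=(16NP^7)^{-K}$. Take the instance of Section~\ref{sec:target} with targets $f_i=1/p_i$ and a neutral item. It has $n=N+1$ items, and $1/r$ is polynomial in the length of the unary input. Put
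\[
A_i=\frac{1-p_i^{-2}}{12},\qquad A=\sum_iA_i\le\frac N{12},\qquad \gamma=\frac1{4P^6}.
\]
For a given cycle, call $(i,t)$ {\em good} if item $i$ is used exactly once in $[t,t+p_i)$.

\medskip\noindent\textbf{Claim 1.} {\em We always have $\Var_{t,2p_i}(d_i)\ge A_i$, with equality if $i$ occupies exactly one residue class modulo $p_i$. If $(i,t)$ is not good, then $\Var_{t,2p_i}(d_i)\ge A_i+1/(4P^4)$.}

Write $p=p_i$. The integer $pd_i$ changes by $-1$ modulo $p$ at each step, so it takes $p$ distinct values on each half of the window. A set of $p$ distinct integers has variance at least $(p^2-1)/12$, with equality exactly when they are consecutive. The variance on the whole window is the average of the variances on the halves, plus a quarter of the squared difference of their means. So $\Var_{t,2p}(d_i)\ge A_i$, with equality exactly when $pd_i$ takes the same $p$ consecutive values on both halves.

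This is the case if $i$ occupies one residue class. Conversely, equality forces the congruent integers $pd_i(t)$ and $pd_i(t+p)$ to coincide, which says that $(i,t)$ is good. Finally, the variance of $2p$ multiples of $1/p$ is a multiple of $1/(4p^4)$, and $A_i$ is itself such a variance. So a strict inequality has slack at least $1/(4p^4)$.

\medskip\noindent\textbf{Claim 2.} {\em On a no-instance, every cycle satisfies $\sum_i\avg_t\Var_{t,2p_i}(d_i)\ge A+\gamma$.}

Suppose that $(i,t)$ is good for all $i$ and all $t$ in an interval $I$ of $P^2$ consecutive times. Then within $I$, each item $i$ occupies exactly one residue class modulo $p_i$. If two of these classes intersected, they would do so within any $p_ip_j\le P^2$ consecutive times, and hence within $I$. This is impossible, since only one item is used at a time. So the classes are disjoint, a contradiction. Therefore every such interval contains a time $t$ at which some $(i,t)$ is not good. Now apply Claim~1.

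\medskip
Let $\delta=2rP$, so that $\delta N\le\gamma/2$ and $\delta<1/10$. On a yes-instance, use each item on its residue class and fill the other times with the neutral item. By Claim~1 and Lemma~\ref{lem:window}(c), this cycle has
\[
\sum_iE_i\le A/(1-\delta)^2\le(1+3\delta)A.
\]
On a no-instance, Claim~2 and Lemma~\ref{lem:window}(b) show that every cycle has
\[
\sum_iE_i\ge(A+\gamma)/(1+\delta)^2\ge(1-2\delta)(A+\gamma).
\]
The two bounds differ by $\gamma-\delta(5A+2\gamma)\ge\gamma-\delta N\ge\gamma/2$. By Lemmas~\ref{lem:cycles} and~\ref{lem:window}(a), the values of $U^\ast$ in the two cases are separated by an explicit interval of length at least
\[
(1-r/2)r^2\gamma/2\ge r^2/(16P^6).
\]
The permitted error is $(N+1)^cr^{2+\epsilon}\le r^2(16NP^7)^{-2}$, which is less than half of this length. An estimate with that error therefore decides the instance.
\end{proof}

\end{document}
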